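\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tx}{\tilde x}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Nearly Optimal Finite Samples for Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xia and Xu proved that no finite point set identifies all irreducible shallow ReLU networks with a given number $m\geq2$ of neurons. We determine, up to logarithmic factors, which networks can be identified from $n$ points chosen in advance. The answer depends on one explicit number $\Lambda(f)$, which measures how crowded the hyperplanes of the network $f$ are. In dimension $d$, a single random set of $O(d\Lambda\log(d\Lambda))$ points identifies all networks with $\Lambda(f)\leq\Lambda$ simultaneously. Conversely, every individual network needs $d\Lambda(f)$ random points, up to logarithms. We deduce that the smallest set which distinguishes all networks with $m$ neurons at mutual distance at least $\delta$ has $d\,m^{1-1/d}/\delta$ points, again up to logarithms.

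We also construct a fixed set of nearly optimal size from which a deterministic polynomial-time algorithm reconstructs every network with $\Lambda(f)\leq\Lambda$ exactly, even when a nearly optimal fraction of the values is corrupted. Deterministic algorithms that choose their points adaptively can save at most logarithmic factors. No rank or genericity condition is imposed, and the output weights are arbitrary.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem Setup}
A sampling theorem for a family $V$ of functions on $\R^d$ has three parts. It names a quantity that decides how many values of $f\in V$ must be observed. It provides one point set that serves all functions for which this quantity is bounded. Finally, it explains how to rebuild $f$ from its values. For polynomials the quantity is the degree, and for band-limited functions it is the bandwidth. This paper is concerned with the following problem:

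\smallskip
\textit{Is there a sampling theorem for shallow ReLU networks?}
\smallskip

Throughout, $d\geq2$, $\sigma(t)=\max\{t,0\}$, and $V$ is the set of all functions
\begin{equation}\label{eq:net}
f(x)=\sum_{k=1}^m s_k\,\sigma(\ip{a_k,x}+b_k)+s_0,\qquad x\in\R^d,
\end{equation}
with any number $m$ of neurons. Two networks are regarded as equal if they compute the same function. A network is \emph{irreducible} if that function cannot be computed with fewer neurons.

The obvious candidate for the governing quantity is $m$. Xia and Xu \cite{XX} asked whether one finite set distinguishes all irreducible networks with $m$ neurons. They showed that this is true for the sigmoid and the hyperbolic tangent, and false for the ReLU, already when $m=2$. Indeed, a neuron can be split into two nearby neurons without changing any of finitely many values. As a substitute, they attached to each network with distinct hyperplanes a set of $(2m+2)md$ points which distinguishes it from all other networks with $m$ neurons. That set is built from the parameters of the network, so it cannot be used to discover them. The following question remains.

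\begin{question}\label{Q}
Which shallow ReLU networks can be identified from $n$ points that are chosen without knowledge of the network? Does a single set identify all of them, and can they be reconstructed efficiently?
\end{question}

\subsection{Our Contribution}
We answer all three parts of Question \ref{Q}, up to logarithmic factors. For a network \eqref{eq:net} with distinct hyperplanes and nonzero output weights, put $(a_0,b_0)=(0,1)$, and let $\theta_{kl}$ be the angle between $(a_k,b_k)$ and $(a_l,b_l)$. The governing quantity is
\[
\Lambda(f)=\max_{0\leq k\leq m}\ \sum_{l\neq k}\frac1{\sin\theta_{kl}} .
\]
Definition \ref{def:crowd} extends it to all of $V$.

\subsubsection{The Sample Size of a Network}
Theorems \ref{th:upper} and \ref{th:lower} show that about $d\Lambda(f)$ random points are necessary and sufficient to identify $f$. Necessity holds for each individual network. Sufficiency holds for all networks at once, so the network may be chosen after the points. Theorem \ref{th:gauss} gives the same result for Gaussian points.

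\subsubsection{Separated Networks}
Theorem \ref{th:sep} returns to the setting of \cite{XX}. If the $m$ neurons are $\delta$-separated, then the smallest set that distinguishes all networks has about $d\,m^{1-1/d}/\delta$ points. Letting $\delta\to0$ recovers the negative result of \cite{XX}. For fixed $\delta$, one set of $O(md\log(md))$ points serves all networks, which is within a logarithm of the number of parameters.

\subsubsection{Efficient Reconstruction}
Theorem \ref{th:alg} gives a fixed set of about $d\Lambda$ points and a deterministic polynomial-time algorithm which reconstructs every $f$ with $\Lambda(f)\leq\Lambda$, even if a fraction of about $1/\Lambda$ of the values is wrong. By Theorem \ref{th:opt}, both figures are optimal up to logarithms.

\subsection{Related Works}

\subsubsection{Identifiability from Finite Samples}
The closest work is \cite{XX}, and our lower bounds develop its idea of splitting a neuron. For analytic activations, Sontag \cite{Sontag} showed that $2P+1$ generic points distinguish the members of a family with $P$ parameters; see \cite{GT} for recent results on $\tanh$ networks. For the ReLU, Sarangi et al.\ \cite{probes} also observe that finitely many points never suffice, and they obtain approximation in $L^2$ instead. Identifiability from the whole function or from infinite sets is studied in \cite{GM,SG}, and local identifiability from a finite sample in \cite{BMB}.

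\subsubsection{Recovery from Random Samples and from Queries}
Recovery from random samples has been studied for a network fixed before the sample is drawn, under orthogonality, rank or isometry assumptions \cite{AS,ATV,WHCP}. The extraction algorithms of \cite{CJM,DG,MSDH,RK} choose their queries adaptively and assume some form of general position. Chen, Klivans and Meka \cite{CKM} need no such assumption; their query algorithm is randomized and returns an approximation in Gaussian mean square. We know of no earlier characterization of the sample size of each individual network, and of no fixed set of nearly optimal size that permits exact reconstruction of all separated networks.

\subsubsection{Techniques}
Reading a neuron from the jump of the gradient is standard in model extraction \cite{CJM,CKM,MSDH}. Our estimate of pairwise overlaps follows C\'ordoba's argument for the Kakeya problem \cite{Cordoba}. The local search in Section \ref{sec:alg} is modelled on the decoding of expander codes \cite{SS} and its use in compressed sensing \cite{JXHC}. Combining such measurements with list recovery also has a precedent there \cite{NPR}. Lemma \ref{lem:list} adapts the interpolation method for multiplicity codes \cite{KT,Kopparty}. The additional difficulty here is that the neurons range over a continuum in which nearby points have almost identical measurements, so expansion holds only for sets that are not crowded.

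\section{Main Results}
The letters $c,C$ denote positive absolute constants. We put $D=d+1$, $\tx=(x,1)\in\R^D$ and $w_\infty=(0,\ldots,0,1)\in\R^D$.

\subsection{The Crowding Number}
An \emph{atom} is a function $\nu(y)=\tau|\ip{v,y}|$ on $\R^D$, with $\tau=\pm1$ and $v\neq0$. Its \emph{line} is $\R v$. Since $\sigma(t)=(|t|+t)/2$, the members of $V$ are exactly the functions
\begin{equation}\label{eq:canon}
f(x)=\sum_{\nu\in A(f)}\nu(\tx)+\ip{\ell,\tx},
\end{equation}
where $\ell\in\R^D$ and $A(f)$ is a finite set of atoms whose lines are distinct and different from $\R w_\infty$. This representation is unique \cite[Lemma 3.1]{XX}. Each atom corresponds to a hyperplane on which $f$ is not differentiable, which we call a \emph{kink}. We write $m(f)=\#A(f)$. This number is at most the number of neurons, with equality when all $s_ka_k\ne0$ and the hyperplanes are distinct.

\begin{defi}
A set $\X\subseteq\R^d$ \emph{identifies} $f\in V$ if $f$ is the only $g\in V$ with $m(g)\leq m(f)$ that agrees with $f$ on $\X$.
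\end{defi}

Counting kinks instead of neurons amounts to leaving the affine term free. For a network with distinct hyperplanes, an identifying set is \emph{appropriate} in the sense of \cite{XX}. If $\X$ identifies every member of a class, then different members take different values on $\X$.

Let $\rho(u,w)$ be the sine of the angle between two lines through the origin. This is a metric, being the operator norm distance between the orthogonal projections onto the lines. We also apply $\rho$ to nonzero vectors and to atoms, through their lines.

\begin{defi}\label{def:crowd}
Let $W(f)$ consist of $\R w_\infty$ and the lines of the atoms of $f$. The \emph{crowding number} of $f$ is
\[
\Lambda(f)=\max_{w\in W(f)}\ \sum_{w'\in W(f)\setminus\{w\}}\frac1{\rho(w,w')} .
\]
For $\Lambda\geq2$ we put $V_\Lambda=\{f\in V:\Lambda(f)\leq\Lambda\}$.
\end{defi}

Every network belongs to some $V_\Lambda$, and $m(f)\leq\Lambda(f)$. The line $\R w_\infty$ accounts for distant kinks: a kink at distance $t$ from the origin has $\rho(w,w_\infty)=(1+t^2)^{-1/2}$.

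\subsection{Identification from Random Samples}
Let $\gamma$ be the standard Cauchy distribution on $\R^d$, that is, the law of $(y_1,\ldots,y_d)/y_D$ for a standard Gaussian vector $y\in\R^D$. Under $\gamma$, the line $\R\tx$ is uniformly distributed.

\begin{theorem}\label{th:upper}
Let $\Lambda\geq2$ and $n\geq Cd\Lambda\log(d\Lambda)$, and let $\X$ consist of $n$ independent points with law $\gamma$. With probability at least $1-e^{-cn/\Lambda}$, the set $\X$ identifies every $f\in V_\Lambda$.
\end{theorem}
\begin{proof}See Section \ref{sec:upper}.\end{proof}

The converse holds for each network separately.

\begin{theorem}\label{th:lower}
Let $f\in V$ have $m\geq1$ kinks. Let $\X$ consist of $n$ random points with law $\gamma$, not necessarily independent. Then
\[
\PP(\X\text{ identifies }f)\leq\frac{5n\log^{3/2}(2m)}{d\,\Lambda(f)} .
\]
\end{theorem}
\begin{proof}See Section \ref{sec:lower}.\end{proof}

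\begin{remark}
Since independence is not required, Theorem \ref{th:lower} applies to an arbitrary $n$-point set after a uniformly random rotation of $\R^D$. In the other direction, Theorem \ref{th:upper} and the Borel--Cantelli lemma give a single infinite sequence whose first $n$ terms identify every $f$ with $\Lambda(f)\leq cn/(d\log n)$, for all large $n$.
\end{remark}

\begin{theorem}\label{th:gauss}
Fix $L>0$. Theorems \ref{th:upper} and \ref{th:lower} remain true for standard Gaussian points, with constants depending only on $L$, for the networks $f$ whose kinks are at distance at most $L$ from the origin. No such restriction is placed on the competing networks $g$.
\end{theorem}
\begin{proof}See Section \ref{sec:gauss}.\end{proof}

\subsection{Separated Networks}
Call a network \eqref{eq:net} \emph{$\delta$-separated} if all $s_ka_k\neq0$ and the vectors $w_\infty,(a_1,b_1),\ldots,(a_m,b_m)$ have mutual $\rho$-distances at least $\delta$. Such networks are irreducible. Let $N(m,d,\delta)$ be the least size of a set on which any two different $\delta$-separated networks with $m$ neurons take different values.

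\begin{theorem}\label{th:sep}
If $m\geq2$ and $0<\delta m^{1/d}\leq1/8$, then
\[
\frac{1}{24\sqrt{\log(2m)}}\cdot\frac{d\,m^{1-1/d}}{\delta}
\ \leq\ N(m,d,\delta)\ \leq\
C\log\Big(\frac{md}\delta\Big)\cdot\frac{d\,m^{1-1/d}}{\delta}.
\]
\end{theorem}
\begin{proof}See Section \ref{sec:sep}.\end{proof}

\begin{remark}
The proof shows that $\delta$-separated networks with $m$ neurons exist only if $\delta m^{1/d}\leq5$. Thus the hypothesis restricts the range of $\delta$ by at most a constant factor.
\end{remark}

\subsection{Efficient Reconstruction}
An \emph{operation} means an exact arithmetic operation, square root or comparison of real numbers.

\begin{theorem}\label{th:alg}
Let $\Lambda\geq2$ and $n\geq Cd\Lambda\log(d\Lambda)$. There are a set $\X\subseteq\mathbb Q^d$ with $\#\X\leq Cn\log\Lambda$ and a deterministic algorithm with the following property. Given the values on $\X$ of any $f\in V_\Lambda$, of which up to $cn/\Lambda$ have been changed arbitrarily, the algorithm returns the representation \eqref{eq:canon} of $f$ after at most $n^C$ operations.
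\end{theorem}
\begin{proof}See Section \ref{sec:alg}.\end{proof}

\begin{theorem}\label{th:opt}
Let $\Lambda\geq34$.
\begin{enumerate}[{\rm(i)}]
\item A deterministic algorithm that reconstructs every $f\in V_\Lambda$ from exact values must request more than $d\Lambda/34$ values for some $f$, even if it chooses the points adaptively.
\item For every finite $\X\subseteq\R^d$, there are two different members of $V_\Lambda$ that disagree at no more than $40\,\#\X/\Lambda$ points of $\X$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:opt}.\end{proof}

\begin{remark}
The algorithm is given $\Lambda$, but not the number of neurons. Its point set is obtained once and for all by a random construction. We do not give an explicit set, and we make no claim about small errors that affect all values at once. These two problems, and the exact logarithmic factors, remain open.
\end{remark}

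\section{Proof of Theorem \ref{th:upper}}\label{sec:upper}
For $y\in\R^D$ with $y_D\neq0$, put $x(y)=(y_1,\ldots,y_d)/y_D$. By \eqref{eq:canon},
\begin{equation}\label{eq:hom}
\hat f(y):=|y_D|\,f(x(y))=\sum_{\nu\in A(f)}\nu(y)+\sgn(y_D)\ip{\ell,y}.
\end{equation}
Fix $\Lambda\geq2$, and call two lines \emph{close} if their distance is less than $1/(4\Lambda)$.

\begin{lem}\label{lem:pot}
Let $f\in V_\Lambda$ and let $u$ be any line. At most one member of $W(f)$ is close to $u$, and the sum of $1/\rho(u,w)$ over the members $w$ that are not close to $u$ is at most $6\Lambda$.
\end{lem}
\begin{proof}
Distinct members of $W(f)$ are at distance at least $1/\Lambda$, which gives the first claim. Let $w_*$ be a member nearest to $u$. It contributes at most $4\Lambda$ to the sum. Every other member satisfies $\rho(w_*,w)\leq2\rho(u,w)$, so together the others contribute at most $2\Lambda$.
\end{proof}

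A line $\R w$ \emph{separates} two points $y^+,y^-$ if $\ip{w,y^+}\ip{w,y^-}<0$.

\begin{lem}\label{lem:pair}
Let $0<h\leq1/2$, $t=\tan(\pi h/2)$ and $y^\pm=\zeta\pm t\zeta'$, where $\zeta,\zeta'$ are independent standard Gaussian vectors in $\R^D$. Every line separates $y^+$ and $y^-$ with probability $h$. Two distinct lines $u,w$ both separate them with probability at most $3h^2/\rho(u,w)$.
\end{lem}
\begin{proof}
Represent the lines by unit vectors. Separation by $w$ means $|\ip{w,\zeta}|<t|\ip{w,\zeta'}|$, which has probability $\frac2\pi\arctan t=h$. The density of $(\ip{u,\zeta},\ip{w,\zeta})$ is at most $1/(2\pi\rho(u,w))$. Conditioning on $\zeta'$ and using $t\leq2h$, we bound the second probability by
\[
\frac{4t^2\,\E|\ip{u,\zeta'}\ip{w,\zeta'}|}{2\pi\rho(u,w)}\leq\frac{3h^2}{\rho(u,w)} .\qedhere
\]
\end{proof}

The next lemma is the main step. The set on which two networks differ grows linearly with the number of atoms in which they differ. This growth will pay for the number of parameters in a union bound.

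\begin{lem}\label{lem:unc}
Let $f\in V_\Lambda$ and $g\in V$ with $m(g)\leq m(f)$, and let $r=\#(A(f)\setminus A(g))$. Then
\[
\gamma\{x:f(x)\neq g(x)\}\geq\frac r{672\Lambda}.
\]
\end{lem}
\begin{proof}
Put $R=A(f)\setminus A(g)$ and $B=A(g)\setminus A(f)$, so that $\#B\leq r$. Each atom of $B$ is close to at most one atom of $R$. Hence the set $R'$ of atoms in $R$ that are close to at most one atom of $B$ has at least $r/2$ elements.

Draw $y^\pm$ as in Lemma \ref{lem:pair}, with $h=1/(84\Lambda)$. For $\nu\in R'$, let $\Omega_\nu$ be the event that the line of $\nu$ separates $y^\pm$, and that every line of $W(f)$ or of $B$ which separates $y^\pm$ is close to $\nu$. These events are disjoint. Apply the definition of $\Lambda(f)$ to each atom of $R'$, and Lemma \ref{lem:pot} to each atom of $B$. With Lemma \ref{lem:pair}, this gives
\begin{equation}\label{eq:events}
\sum_{\nu\in R'}\PP(\Omega_\nu)\geq\frac{rh}2-3h^2(\Lambda r+6\Lambda r)=\frac r{336\Lambda}.
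\end{equation}

Let $F=\hat f-\hat g$. Almost surely, $F$ coincides near each of $y^\pm$ with one of finitely many linear forms. The gradient of an atom $\tau|\ip{v,\cdot}|$ at $y^+$ is $\tau\sgn\ip{v,y^+}\,v$. It determines the atom, since its inner product with $y^+$ has sign $\tau$. The gradient at $y^-$ is its negative if $\R v$ separates $y^\pm$, and is the same otherwise. On $\Omega_\nu$, the line $\R w_\infty$ does not separate $y^\pm$. Therefore $\nabla F(y^+)-\nabla F(y^-)$ equals either $2\nabla\nu(y^+)$ or $2\nabla\nu(y^+)-2\nabla\beta(y^+)$ for some $\beta\in B$. In both cases it is nonzero.

So on $\Omega_\nu$ one of the two linear forms is nonzero, and almost surely $F(y^+)\neq0$ or $F(y^-)\neq0$. Both $x(y^+)$ and $x(y^-)$ have law $\gamma$, and the lemma follows from \eqref{eq:events}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We use the following standard estimate \cite[Appendix A2]{BEHW}. Suppose that a semialgebraic family of sets has at most $\Pi$ traces on any $2n$ points, and that $n\geq8/\alpha$. Then the probability that some member of measure at least $\alpha$ contains none of $n$ independent sample points is at most $2\Pi\,2^{-\alpha n/2}$.

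For $r\geq1$, consider the sets $\{F\neq0\}$, where
\[
F(x)=\sum_{k=1}^{2r}\tau_k|\ip{v_k,\tx}|+\ip{\ell,\tx},\qquad\tau_k=\pm1,\quad v_k,\ell\in\R^D.
\]
Any $2n$ linear forms on $\R^q$ have at most $(4n+1)^q$ sign patterns in $\{-,0,+\}^{2n}$. Thus, on $2n$ given points, there are at most $2^{2r}(4n+1)^{2rD}$ choices of the $\tau_k$ and of the signs of all $\ip{v_k,\tx}$. For each choice, the values of $F$ are linear forms in $(2r+1)D$ parameters. Hence we may take $\Pi=(4n+1)^{6rD}$.

With $\alpha=r/(672\Lambda)$, the failure probability is at most $e^{-cnr/\Lambda}$, provided that the constant in $n\geq Cd\Lambda\log(d\Lambda)$ is large. Sum over $r\geq1$ and decrease $c$. With probability at least $1-e^{-cn/\Lambda}$, no failure occurs and $\X$ affinely spans $\R^d$.

On this event, let $f\in V_\Lambda$ and $g$ agree on $\X$, with $m(g)\leq m(f)$. If $r=\#(A(f)\setminus A(g))\geq1$, then $f-g$ has the above form, and by Lemma \ref{lem:unc} it is nonzero somewhere on $\X$. Hence $r=0$ and $A(f)=A(g)$. Then $f-g$ is affine and vanishes on $\X$, so $f=g$.
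\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}
Given unit vectors $w_0,\ldots,w_i$ with $i\geq1$, call $x$ \emph{active} if the signs of $\ip{w_0,\tx},\ldots,\ip{w_i,\tx}$ are not all equal. We show that many active points are needed, and that they are rare when the vectors are near one another.

\begin{lem}\label{lem:move}
Suppose that $w_0,\ldots,w_i$ span distinct lines of $W(f)$, and that no $\ip{w_k,\tx}$ vanishes on the finite set $\X$. If $\X$ has fewer than $iD$ active points, then it does not identify $f$.
\end{lem}
\begin{proof}
Consider the linear equations for $\xi_0,\ldots,\xi_i\in\R^D$ given by
\[
\sum_{k=0}^i\xi_k=0,\qquad\sum_{k=0}^i\sgn\ip{w_k,\tx}\,\ip{\xi_k,\tx}=0\quad\text{for all active }x\in\X.
\]
There are fewer equations than unknowns, so there are arbitrarily small nonzero solutions. By the first equation, the second also holds at the inactive points.

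If $\R w_k$ is the line of an atom, write that atom as $\tau_k|\ip{v_k,\cdot}|$ with $v_k$ a positive multiple of $w_k$, and replace $v_k$ by $v_k+\tau_k\xi_k$. If $w_k=\pm w_\infty$, add $\pm\xi_k$ to $\ell$. For a small solution, no $\ip{v_k,\tx}$ changes sign on $\X$. The resulting network $g$ therefore agrees with $f$ on $\X$, and $m(g)=m(f)$. At least two of the $\xi_k$ are nonzero, so some atom has moved. By the uniqueness of \eqref{eq:canon}, $g\neq f$.
\end{proof}

\begin{lem}\label{lem:active}
If $\ip{w_0,w_k}\geq0$ and $\rho(w_0,w_k)\leq t$ for all $k$, then a point with law $\gamma$ is active with probability at most $3t\sqrt{\log(2i)}$.
\end{lem}
\begin{proof}
We may assume $t\leq1/2$, since otherwise the bound exceeds $1$. Then $w_k$ is a positive multiple of $w_0+z_k$, with $z_k\perp w_0$ and $\|z_k\|\leq2t$. Let $y$ be standard Gaussian. If $x(y)$ is active, then $|\ip{w_0,y}|\leq\max_{k\ge1}|\ip{z_k,y}|$. The two sides are independent, so the probability is at most
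\[
\sqrt{2/\pi}\ \E\max_{k\geq1}|\ip{z_k,y}|\leq\sqrt{2/\pi}\cdot2t\sqrt{2\log(2i)}\leq3t\sqrt{\log(2i)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let the unit vector $w_0$ attain the maximum in Definition \ref{def:crowd}. Represent the other lines of $W(f)$ by unit vectors $w_1,\ldots,w_m$ with $\ip{w_0,w_k}\geq0$, ordered so that $\rho_k=\rho(w_0,w_k)$ is nondecreasing. Since $\Lambda(f)=\sum_k\frac1k\cdot\frac k{\rho_k}$, there is an $i$ with
\[
\frac i{\rho_i}\geq\frac{\Lambda(f)}{1+\log m}.
\]
Apply Lemmas \ref{lem:move} and \ref{lem:active} to $w_0,\ldots,w_i$. Almost surely no sample lies on a kink. By Markov's inequality,
\[
\PP(\X\text{ identifies }f)\leq\frac{3n\rho_i\sqrt{\log(2i)}}{iD}\leq\frac{5n\log^{3/2}(2m)}{d\,\Lambda(f)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:gauss}}\label{sec:gauss}
Apart from the fact that hyperplanes have measure zero, the distribution was used only through Lemmas \ref{lem:pair} and \ref{lem:active}. We give their Gaussian versions. Constants with the subscript $L$ depend only on $L$. Recall that every real Gaussian variable $Z$ with $\E Z^2>0$, whatever its mean and variance, satisfies
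\begin{equation}\label{eq:anti}
\PP(|Z|\leq s)\leq Cs/\sqrt{\E Z^2}.
\end{equation}

Let $w=(a,b)$ be a unit vector representing a kink of $f$, so that $|b|\leq L\|a\|$. For any unit vector $w'=(a',b')$, write
\begin{equation}\label{eq:split}
w'=\lambda w+z,\qquad\lambda=\ip{a,a'}/\|a\|^2.
\end{equation}
Then $|\lambda|\,\|a\|\leq1$ and $\|z\|\geq\rho(w,w')$. Moreover $z\perp(a,0)$, so $U=\ip{w,\tx}$ and $Z=\ip{z,\tx}$ are independent whenever $x$ is an isotropic Gaussian vector.

\smallskip
\textbf{Sufficient part.}
Let $t\leq1/2$, let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\R^d$, and put $x=\sqrt{1-t^2}\,\zeta$ and $x^\pm=x\pm t\zeta'$. Both $x^\pm$ are standard Gaussian. The line $\R w$ separates $\tx^\pm$ exactly when $|U|<t|\ip{a,\zeta'}|$, which has probability at least $c_Lt$. If $\R w'$ separates them too, then also
\[
|Z|\leq t\big(|\ip{a',\zeta'}|+|\lambda\ip{a,\zeta'}|\big).
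\]
We have $\E U^2\geq1/2$ and $\E Z^2\geq\|z\|^2/2$. Conditioning on $\zeta'$ and using \eqref{eq:anti} twice, we see that both lines separate with probability at most $Ct^2/\rho(w,w')$. Thus the sum in \eqref{eq:events} is at least $c_Lrt/2-7Ct^2\Lambda r$. Taking $t$ to be a small multiple of $1/\Lambda$ gives Lemma \ref{lem:unc} with the bound $c_L'r/\Lambda$. The rest of Section \ref{sec:upper} is unchanged.

\smallskip
\textbf{Necessary part.}
In Lemma \ref{lem:active}, with the $w_k$ spanning distinct lines of $W(f)$, we claim the bound $C_Lt\sqrt{\log(2i)}$. We may assume that $t$ is small in terms of $L$. Then no $w_k$ equals $\pm w_\infty$, because each kink is at $\rho$-distance at least $(1+L^2)^{-1/2}$ from $w_\infty$. Since $\|w_k-w_0\|\leq\sqrt2\,t$, the decomposition \eqref{eq:split} gives $w_k=\lambda_kw_0+z_k$ with $\lambda_k\geq1/2$ and $\|z_k\|\leq C_Lt$. An active point satisfies $|\ip{w_0,\tx}|\leq2\max_k|\ip{z_k,\tx}|$. The two sides are independent, and the right side has mean at most $C_Lt\sqrt{\log(2i)}$. Now \eqref{eq:anti} gives the claim, and the rest of Section \ref{sec:lower} is unchanged.\qed

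\section{Proof of Theorem \ref{th:sep}}\label{sec:sep}
\textbf{Upper bound.}
Let $f$ be $\delta$-separated, let $w\in W(f)$, and let $\delta\leq\rho_1\leq\cdots\leq\rho_m\le1$ be the distances from $w$ to the other lines of $W(f)$. The first $i$ of these lines give disjoint open caps of angular radius $\delta/2$ on the sphere $\mathbb S^d$, inside a cap of radius $(\pi\rho_i+\delta)/2$. The volume of a cap divided by the $d$th power of its radius is nonincreasing in the radius. Hence $i\leq(1+\pi\rho_i/\delta)^d\leq(5\rho_i/\delta)^d$, and
\[
\Lambda(f)\leq\frac5\delta\sum_{i=1}^mi^{-1/d}\leq\frac{10\,m^{1-1/d}}\delta .
\]
Theorem \ref{th:upper} gives the upper bound.

\smallskip
\textbf{Lower bound.}
Let $u$ be a unit vector, and let $z,z'\perp u$ have norm at most $t$. Since $\|(u+z)\wedge(u+z')\|\geq\|z-z'\|$, we have
\begin{equation}\label{eq:chart}
\rho(u+z,u+z')\geq\frac{\|z-z'\|}{1+t^2},\qquad\rho(u,u+z)\leq t.
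\end{equation}
Take $t=2\delta m^{1/d}\leq1/4$. By comparison of volumes, a maximal $2\delta$-separated subset of the ball of radius $t$ in $u^\perp$ has at least $m$ elements. So this ball contains points $z_0=0,z_1,\ldots,z_{m-1}$ at mutual distances at least $2\delta$.

Let $\X$ be any set of $n$ points. Let $w_k$ be the image of $(u+z_k)/\|u+z_k\|$ under one uniformly random rotation. By Lemma \ref{lem:active}, rotation invariance and Markov's inequality, with probability at least $1/2$ the number of active points of $\X$ is at most
\begin{equation}\label{eq:count}
12\,n\,\delta m^{1/d}\sqrt{\log(2m)}.
\end{equation}
Since $\E\ip{w_0,w_\infty}^2\leq1/3$, we have $\rho(w_0,w_\infty)>1/2$ with probability at least $5/9$. Fix a rotation with both properties, for which no $\ip{w_k,\tx}$ vanishes on $\X$. By \eqref{eq:chart}, all distances among $w_\infty,w_0,\ldots,w_{m-1}$ are strictly greater than $\delta$.

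Put
\[
f(x)=\sum_k2\sigma(\ip{w_k,\tx})=\sum_k|\ip{w_k,\tx}|+\Big\langle\sum_kw_k,\tx\Big\rangle .
\]
If $n$ is smaller than the stated lower bound, then \eqref{eq:count} is less than $md/2\leq(m-1)D$. The proof of Lemma \ref{lem:move} then gives $g\neq f$ that agrees with $f$ on $\X$. As $\sum_k\xi_k=0$, this network is
\begin{equation}\label{eq:g}
g(x)=\sum_k2\sigma(\ip{w_k+\xi_k,\tx}).
\end{equation}
It has $m$ neurons, and it is $\delta$-separated when the $\xi_k$ are small.\qed

\section{Proof of Theorem \ref{th:alg}}\label{sec:alg}
We place the samples in small groups around random pairs of nearby points. When exactly one kink passes between the two points of a pair, the group reveals about $\log\Lambda$ linear measurements of the corresponding atom. Lemma \ref{lem:exp} ensures that this happens often. Lemma \ref{lem:list} assembles an atom from such measurements, without being told which of them belong together. A local search then removes the false candidates.

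Fix
\[
\eps=10^{-4},\qquad h=\frac\eps{216\Lambda},\qquad K=nh,\qquad p=\lceil\log_2(8\Lambda)\rceil.
\]
The hypothesis on $n$ says that $K$ is at least a large multiple of $d\log(d\Lambda)$. In particular, $K\geq4pd$ and $\eps K\geq3d$.

A \emph{probe} is a pair of closed balls in $\R^D$. A line $\R v$ \emph{cuts} the probe if $\ip{v,\cdot}$ is positive on one ball and negative on the other. It \emph{misses} the probe if $\ip{v,\cdot}$ is positive on both or negative on both. It \emph{meets} the probe if it does not miss it. The \emph{energy} of a finite set $S$ of lines is
\[
\mathcal E(S)=\sum_{\{u,w\}\subseteq S,\ u\neq w}\frac1{\rho(u,w)} .
\]

\begin{lem}\label{lem:exp}
There are probes numbered $1,\ldots,n$ with the following properties, where $\Gamma(w)$ denotes the set of probes met by the line $w$.
\begin{enumerate}[{\rm(i)}]
\item Every line cuts at least $(1-\eps)K$ probes and meets at most $(1+\eps)K$.
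\item If no two lines of $S$ are close and $\mathcal E(S)\leq9\Lambda\,\#S$, then
$\#\bigcup_{w\in S}\Gamma(w)\geq(1-\eps)K\,\#S$.
\end{enumerate}
\end{lem}
\begin{proof}
Draw $n$ independent pairs $y_j^\pm$ as in Lemma \ref{lem:pair}, and normalize these vectors to length one. Probe $j$ consists of the balls of radius $\mu=\eps h/(32\sqrt D)$ about $y_j^\pm$. Fix a $\mu$-net of $\mathbb S^d$ with at most $(3/\mu)^D$ points. Call $j$ \emph{marginal} for a net point $w$ if $\min_\pm|\ip{w,y_j^\pm}|\leq2\mu$. As each $y_j^\pm$ is uniform on the sphere, this has probability at most $4\mu\sqrt D=\eps h/8$.

If $s$ net points span distinct lines of energy at most $18\Lambda s$, then by Lemma \ref{lem:pair} and Bonferroni's inequality, at least one of them separates $y_j^\pm$ with probability at least
\[
hs-54h^2\Lambda s=(1-\eps/4)hs.
\]
Chernoff's inequality now gives two statements. Except with probability $e^{-cK}$, a given net point separates between $(1-\eps/2)K$ and $(1+\eps/2)K$ pairs and has at most $\eps K/2$ marginal indices. Except with probability $e^{-cKs}$, a given set of $s$ net points as above separates at least $(1-\eps/2)Ks$ different pairs. There are at most $(3/\mu)^{Ds}$ such sets, and $\log(3/\mu)\leq C\log(d\Lambda)$. By a union bound, all these statements hold simultaneously for some choice of the pairs.

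Let $v$ be a unit vector and $w$ a net point with $\|v-w\|\leq\mu$. On the ball about $y_j^\pm$, the form $\ip{v,\cdot}$ differs from $\ip{w,y_j^\pm}$ by at most $2\mu$. Thus, if $j$ is not marginal for $w$, then $v$ cuts probe $j$ when $w$ separates $y_j^\pm$, and misses it otherwise. This proves (i). In (ii), rounding to the net changes each distance by at most $2\mu\leq1/(8\Lambda)$, so it at most doubles the energy. Discarding the marginal indices proves (ii).
\end{proof}

For a polynomial $P$, put $J_t(P)=(P(t),P'(t),\ldots,P^{(p-1)}(t))\in\R^p$.

\begin{lem}\label{lem:list}
Given $Y\subseteq\R\times\R^p$ with $\#Y\leq2^{p-1}K$, one can compute in $(2^pK)^{C}$ operations a list of polynomials of degree at most $d$ with the following property. It contains every $P$ of degree at most $d$ such that $(t,J_t(P))\in Y$ for more than $3K/4$ different values of $t$.
\end{lem}
\begin{proof}
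By linear algebra, find a nonzero polynomial $Q_p(t,z_0,\ldots,z_{p-1})$ that vanishes on $Y$ and has degree at most $K/2$ in $t$ and at most $1$ in each $z_i$. It exists because there are more than $2^{p-1}K$ available monomials. For $i=p-1,\ldots,0$, let $Q_i$ be the coefficient of $z_i$ in $Q_{i+1}$ if $z_i$ occurs there, and let $Q_i=Q_{i+1}$ otherwise. Each $Q_i$ is nonzero and involves only $t,z_0,\ldots,z_{i-1}$.

Let $P$ be as in the statement, and write $Q[P](t)=Q(t,J_t(P))$. Each $Q_i[P]$ has degree at most $K/2+pd\leq3K/4$. Hence $Q_p[P]\equiv0$, whereas $Q_0[P]=Q_0\not\equiv0$. Choose $i$ with $Q_{i+1}[P]\equiv0$ and $Q_i[P]\not\equiv0$. Then $Q_{i+1}=Q_iz_i+H_i$, where $H_i$ involves only $t,z_0,\ldots,z_{i-1}$. By the degree bound, there is a point $(t_0,J_{t_0}(P))\in Y$ with $Q_i[P](t_0)\neq0$. Near $t_0$,
\[
P^{(i)}=-H_i[P]/Q_i[P].
\]
The Taylor coefficient of order $k$ on the right depends only on the Taylor coefficients of $P$ of order less than $k+i$. The first $i$ coefficients are given by the point of $Y$, and the equation determines the others one after another.

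For every $i$ such that $z_i$ occurs in $Q_{i+1}$, and every point of $Y$ where $Q_i\neq0$, run this recursion up to order $d$ and list the resulting polynomial. These are at most $p\,\#Y$ computations with truncated power series, each of polynomial cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alg}]
We allow $E=\lfloor\eps K\rfloor$ wrong values. The proof has four steps.

\smallskip
\textbf{Step 1: The point set.}
Take the probes of Lemma \ref{lem:exp}, and call a probe \emph{usable} if $\R w_\infty$ misses it. For $v\in\R^D$, put $P_v(t)=\sum_{k=1}^Dv_kt^{k-1}$. Define $\theta_{j,i}\in\mathbb Z^D$ by $\ip{v,\theta_{j,i}}=P_v^{(i)}(j)$ for all $v$. Fix a small rational $\eta>0$. For each usable probe $j$, choose rational points $q_j^\pm$ in the interiors of its two balls, so that each $q_j^\pm+\eta\theta_{j,i}$, $0\leq i<p$, lies in the same ball as $q_j^\pm$. Put $x(y)$ into $\X$ for each of these at most $2(p+1)$ points $y$. A generic choice of the $q_j^\pm$ ensures that different probes contribute different points. Finally, add the points $(t,t^2,\ldots,t^d)$ for $t=1,\ldots,d+1+2E$. Then $\#\X\leq Cn\log\Lambda$.

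For a function $F$ on a usable probe $j$, define $M_j(F)\in\R^p$ by
\[
M_j(F)_i=\frac{F(q_j^++\eta\theta_{j,i})-F(q_j^+)-F(q_j^-+\eta\theta_{j,i})+F(q_j^-)}{2\eta}.
\]
For an atom $\nu=\tau|\ip{v,\cdot}|$, we have
\begin{equation}\label{eq:M}
M_j(\nu)=\begin{cases}0,&\text{if $\nu$ misses probe $j$},\\
\tau\sgn\ip{v,q_j^+}\,J_j(P_v),&\text{if $\nu$ cuts probe $j$}.\end{cases}
\end{equation}
By \eqref{eq:hom}, $M_j(\hat f)=\sum_{\nu\in A(f)}M_j(\nu)$, and this vector is determined by the values of $f$ on $\X$. Let $M_j^*$ be the vector computed from the received values. Then $M_j^*=M_j(\hat f)$ except at no more than $E$ probes, which we call \emph{corrupted}.

\smallskip
\textbf{Step 2: The algorithm.}
For a finite set $G$ of atoms and usable $j$, put
\[
r_j=M_j^*-\sum_{\nu\in G}M_j(\nu),\qquad\Psi(G)=\#\{j:r_j\neq0\}+\frac K2\,\#G.
\]
Call an atom $\nu$ \emph{insertable} if, with the convention $1/0=\infty$,
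\begin{equation}\label{eq:ins}
\frac1{\rho(\nu,w_\infty)}+\sum_{\beta\in G}\frac1{\rho(\nu,\beta)}\leq2\Lambda.
\end{equation}
Start from $G=\emptyset$ and repeat the following.
\begin{enumerate}[(1)]
\item Apply Lemma \ref{lem:list} to $Y=\{(j,\pm r_j):r_j\neq0\}$. For each nonzero $P_v$ in the list, both atoms $\pm|\ip{v,\cdot}|$ are \emph{candidates}.
\item If deleting one atom of $G$, or adding one insertable candidate, lowers $\Psi$ by at least $K/4$, make such a move. Otherwise stop.
\end{enumerate}
Initially $\Psi\leq(1+\eps)Km(f)+E\leq2K\Lambda$. So there are at most $8\Lambda$ moves, and at all times $\#Y\leq4K\Lambda\leq2^{p-1}K$, as Lemma \ref{lem:list} requires. The total cost is polynomial in $n$.

By \eqref{eq:ins}, the lines of $G$ and $\R w_\infty$ are always at mutual distances at least $1/(2\Lambda)$. Ordering the atoms of $G$ by the time of their latest insertion, we also see that
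\begin{equation}\label{eq:her}
\mathcal E(G')\leq2\Lambda\,\#G'\qquad\text{for every }G'\subseteq G.
\end{equation}

\smallskip
\textbf{Step 3: Most wrong or missing atoms are visible.}
Let $G$ be the final set, and put $R=A(f)\setminus G$, $B=G\setminus A(f)$ and $s=\#R+\#B$. Suppose, for a contradiction, that $s\geq1$. At a usable probe that is not corrupted,
\begin{equation}\label{eq:res}
r_j=\sum_{\nu\in R}M_j(\nu)-\sum_{\beta\in B}M_j(\beta).
\end{equation}
Call $\nu\in R$ and $\beta\in B$ \emph{partners} if they are close. By Lemma \ref{lem:pot} and Step 2, each atom has at most one partner. For $\nu\in R\cup B$, call a probe $j\in\Gamma(\nu)$ \emph{good for $\nu$} if
\begin{enumerate}[(a)]
\item it is missed by $\R w_\infty$ and by all atoms of $R\cup B$ other than $\nu$ and its partner;
\item it is cut by $\nu$, and it is cut or missed by the partner of $\nu$, if there is one;
\item it is not corrupted;
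\item $r_j\neq0$.
\end{enumerate}
Let $\Delta(\nu)$ be the number of probes in $\Gamma(\nu)$ that are not good for $\nu$. We claim that
\begin{equation}\label{eq:bad}
\sum_{\nu\in R\cup B}\Delta(\nu)\leq38\eps Ks.
\end{equation}

To count the failures of (a), form a random set $S$ of lines. It consists of $\R w_\infty$, all atoms of $R\cup B$ without a partner, and one atom chosen uniformly and independently from each pair of partners. No two of its lines are close. Its energy is at most $(1+2+6)\Lambda\,\#S$: use Definition \ref{def:crowd} for pairs from $R\cup\{\R w_\infty\}$, \eqref{eq:her} for pairs from $B$, and Lemma \ref{lem:pot} for mixed pairs. Let $N_j$ be the number of lines of $S$ that meet probe $j$. By Lemma \ref{lem:exp},
\[
\sum_{j:N_j\geq2}N_j\leq2\Big(\sum_{w\in S}\#\Gamma(w)-\#\bigcup_{w\in S}\Gamma(w)\Big)\leq4\eps K\,\#S\leq8\eps Ks.
\]
Each pair $(\nu,j)$ that violates (a) is counted on the left with probability at least $1/4$. Hence there are at most $32\eps Ks$ such pairs.

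For each $\nu$, condition (b) fails for at most $4\eps K$ probes, by Lemma \ref{lem:exp}(i), and (c) fails for at most $\eps K$. Suppose that (a), (b) and (c) hold. Write $\nu=\tau|\ip{v,\cdot}|$, and let $\nu'=\tau'|\ip{v',\cdot}|$ be its partner, if any. By \eqref{eq:M} and \eqref{eq:res}, the first coordinate of $r_j$ is $\pm P_v(j)$ or $\pm P_{v\pm v'}(j)$. In the special case $v'=\pm v$ we have $\nu'=-\nu$, because $\nu'\neq\nu$, and this coordinate is $\pm P_v(j)$ or $\pm2P_v(j)$. In every case, (d) can fail only at the roots of at most three nonzero polynomials of degree at most $d$. This excludes at most $3d\leq\eps K$ further probes and proves \eqref{eq:bad}.

\smallskip
\textbf{Step 4: The algorithm stops only at $A(f)$.}
Call $\nu\in R\cup B$ \emph{hidden} if $\Delta(\nu)>K/10$. By \eqref{eq:bad}, the number $z$ of hidden atoms is at most $380\eps s$.

Suppose that $\beta\in B$ is not hidden. Deleting it affects only the probes in $\Gamma(\beta)$, and the good ones already have $r_j\neq0$. So $\Psi$ would change by at most $K/10-K/2<-K/4$. Since the algorithm has stopped, every atom of $B$ is hidden, and $\#B\leq z$.

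Suppose next that $\nu=\tau|\ip{v,\cdot}|\in R$ is not hidden, has no partner, and is insertable. It has more than $0.85K$ good probes, and at each of them $r_j=M_j(\nu)=\pm J_j(P_v)$. By Lemma \ref{lem:list}, $\nu$ is a candidate. Adding it makes all these $r_j$ zero, and affects at most $K/10$ others. So $\Psi$ would change by at most $-0.85K+0.1K+0.5K=-K/4$, which is again impossible.

Thus every atom of $R$ that is not hidden has a partner or is not insertable. At most $\#B$ atoms of $R$ have a partner. For $\nu\in R$, the terms of \eqref{eq:ins} coming from $w_\infty$ and $G\cap A(f)$ add up to at most $\Lambda$. So if $\nu$ is not insertable, then $\sum_{\beta\in B}1/\rho(\nu,\beta)>\Lambda$. By Lemma \ref{lem:pot}, these sums total at most $6\Lambda\,\#B$ over all $\nu\in R$ without a partner. Hence at most $6\,\#B$ such atoms are not insertable. Altogether,
\[
s\leq z+7\,\#B\leq8z\leq3040\,\eps s<s.
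\]
This contradiction shows that $G=A(f)$.

It remains to find $\ell$. Subtract $\sum_{\nu\in G}\nu(\tx)$ from the received values at $x=(t,\ldots,t^d)$. This gives $d+1+2E$ values, at most $E$ of them wrong, of a polynomial in $t$ of degree at most $d$ whose coefficients are the coordinates of $\ell$. The Welch--Berlekamp algorithm \cite{WB} recovers such a polynomial, over any field, with polynomially many operations.
\end{proof}

\section{Proof of Theorem \ref{th:opt}}\label{sec:opt}
(i) Run the algorithm on $f=0$, and suppose that it requests values only at $x_1,\ldots,x_n$, where $n\leq d\Lambda/34$. Adding points if necessary, we may assume $n\geq d$. Fix a unit vector $u\perp w_\infty$. The equations $\ip{u+z,\tx_j}=0$ divide the $d$-dimensional space $u^\perp$ into at most $\sum_{i\leq d}\binom ni\leq(en/d)^d$ closed convex regions. By comparison of volumes, some region meets the ball $\|z\|\leq1/2$ in a set of diameter at least $d/(2en)$. Choose $z,z'$ in this set with $\|z-z'\|\geq d/(6n)$. Then
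\[
F(x)=|\ip{u+z,\tx}|+|\ip{u+z',\tx}|-|\ip{2u+z+z',\tx}|
\]
vanishes at every $x_j$. By \eqref{eq:chart}, its three lines are at mutual distances at least $d/(15n)$, so $F\neq0$. Their distances from $\R w_\infty$ are at least $2/\sqrt5$. Hence $\Lambda(F)\leq30n/d+4\leq\Lambda$. The algorithm receives the same answers for $F$ as for $0$, so it fails on one of them.

\smallskip
(ii) Use the construction in the lower bound of Section \ref{sec:sep} with $m=2$ and $\delta=2/\Lambda$, and take any small $\xi_0=-\xi_1\neq0$ in \eqref{eq:g}. The networks $f$ and $g$ are different and $\delta$-separated, so both lie in $V_\Lambda$. They agree at every inactive point of $\X$. By \eqref{eq:count}, at most $40\,\#\X/\Lambda$ points are active.\qed

\begin{thebibliography}{99}
\bibitem{AS} S. Akiyama and T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. \emph{ICML}, 2021.
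\bibitem{ATV} P. Awasthi, A. Tang and A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209, 2021.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.
\bibitem{BMB} J. Bona-Pellissier, F. Malgouyres and F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. \emph{NeurIPS}, 2022.
\bibitem{CJM} N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. \emph{CRYPTO}, 2020.
\bibitem{CKM} S. Chen, A. Klivans and R. Meka. Efficiently learning one hidden layer ReLU networks from queries. \emph{NeurIPS}, 2021.
\bibitem{Cordoba} A. C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.}, 99:1--22, 1977.
\bibitem{DG} A. Daniely and E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. \emph{ICLR}, 2023.
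\bibitem{GM} M. Grillo and G. Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
\bibitem{GT} P. Grohs and M. Tr\"odler. Full rank and stable sampling of $\tanh$ networks. arXiv:2611.25867, 2026.
\bibitem{JXHC} S. Jafarpour, W. Xu, B. Hassibi and R. Calderbank. Efficient and robust compressed sensing using optimized expander graphs. \emph{IEEE Trans. Inform. Theory}, 55:4299--4308, 2009.
\bibitem{KT} I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. \emph{RANDOM}, 2022.
\bibitem{Kopparty} S. Kopparty. List-decoding multiplicity codes. \emph{Theory Comput.}, 11:149--182, 2015.
\bibitem{MSDH} S. Milli, L. Schmidt, A. D. Dragan and M. Hardt. Model reconstruction from model explanations. \emph{FAT*}, 2019.
\bibitem{NPR} H. Q. Ngo, E. Porat and A. Rudra. Efficiently decodable compressed sensing by list-recoverable codes and recursion. \emph{STACS}, 2012.
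\bibitem{RK} D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. \emph{ICML}, 2020.
\bibitem{probes} S. Sarangi, Y. Sverdlov, A. Dayan, H. Maron and N. Dym. Finite probes suffice: identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.
\bibitem{SS} M. Sipser and D. A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42:1710--1722, 1996.
\bibitem{Sontag} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12:553--583, 2002.
\bibitem{SG} P. Stock and R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. \emph{Constr. Approx.}, 57:853--899, 2023.
\bibitem{WHCP} Y. Wang, Y. Hua, E. J. Cand\`es and M. Pilanci. Overparameterized ReLU neural networks learn the simplest model: neural isometry and phase transitions. arXiv:2209.15265, 2022.
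\bibitem{WB} L. R. Welch and E. R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
\bibitem{XX} Y. Xia and Z. Xu. Finite samples for shallow neural networks. arXiv:2503.12744, 2025.
\end{thebibliography}
\end{document}
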